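\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\USW}{\mathrm{USW}}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Pcard}{P_{\mathrm{card}}}
\newcommand{\Pef}{P_{\mathrm{EF1}}}
\newcommand{\Pjoint}{P_{\mathrm{joint}}}
\newcommand{\Pcond}{P_{\mathrm{EF1}\mid\mathrm{card}}}

\begin{document}
\title{The Joint Price of Cardinality and EF1 for Indivisible Goods:\\ Tight Orders for Capacities at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study allocations of indivisible goods that are both \emph{cardinal}, meaning that no agent receives more than $k_j$ goods of category $j$, and \emph{envy-free up to one good} (EF1). Consider $n$ agents with additive utilities and any number of categories, each with capacity $k_j\ge2$. We show that every cardinal allocation can be turned, in polynomial time, into a complete cardinal EF1 allocation in which the agents' multiplicative losses average at most $11$. Thus EF1 is compatible with a constant fraction of the best cardinal Nash welfare. For normalized utilities, the worst-case utilitarian price of EF1 under such constraints is $\Theta(\sqrt n)$, as it is without them. Under the same assumptions we determine, up to absolute constant factors and for all parameter values, the \emph{joint} price of the two requirements relative to the unconstrained optimum. It is of the order of the sum of the price of cardinality and the price of EF1. Categories of capacity one can also be accommodated, at the cost of adding their number to the upper bounds. As a consequence, the utilitarian price of balanced EF1 allocations is $\Theta(\sqrt n)$.
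\end{abstract}

\section{Introduction}

Quotas are a common way to keep an allocation even. A department limits the number of students per supervisor, and a hospital limits the number of shifts of each kind per nurse. Lam, Li and Sun~\cite{LLS} measured the welfare lost to such limits by the \emph{price of cardinality}, and showed how it depends on the capacities.

A quota controls how many goods an agent receives, but not what they are worth. The cardinal allocation of highest welfare may give one agent only goods that she considers worthless. A decision maker who uses quotas for the sake of fairness will therefore also want a guarantee in terms of value, and the standard one is \emph{envy-freeness up to one good} (EF1). Biswas and Barman~\cite{BB} proved that an allocation meeting both requirements always exists under additive utilities. Their algorithm, however, does not take efficiency into account.

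The known bounds for the separate requirements do not combine. Trimming an EF1 allocation to meet the quotas can destroy EF1. In the other direction, the proof that the price of EF1 is $O(\sqrt n)$~\cite{BBS} builds a good partial allocation and then completes it by repeatedly giving a good to an unenvied agent. Under quotas that agent may be full, and the completion fails. This leads to the question of this paper.

\begin{quote}
\emph{How much welfare can be guaranteed when all goods must be allocated, all quotas must be respected, and the allocation must be exactly EF1?}
\end{quote}

\subsection{Our Contribution}

Utilities are additive throughout, and normalized in all statements on utilitarian welfare. The capacities are common to all agents. We write $h_1$ for the number of categories of capacity one. The number of other categories is unrestricted and does not enter our constants.

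\paragraph{The price of EF1 under cardinality constraints.}
Given any cardinal allocation, we compute a cardinal EF1 allocation in which the agents' multiplicative losses average at most $11+h_1$ (Theorem~\ref{thm:average}). Hence some cardinal EF1 allocation is within a factor $11+h_1$ of the best cardinal Nash welfare (Theorem~\ref{thm:nash}). For utilitarian welfare the factor is $\sqrt{22n}+h_1$ (Theorem~\ref{thm:cond}). In the worst case this has the optimal order as long as $h_1=O(\sqrt n)$.

\paragraph{The joint price.}
We next compare with the unconstrained optimum, the benchmark of~\cite{LLS}. Suppose that there are $m$ goods, of which $m_j$ lie in category $j$, and let
\begin{equation}\label{eq:sigma}
\sigma=\min\Big\{s\in\mathbb N^+:\ \sum_j\Big\lfloor \frac{m_j}{s\,k_j}\Big\rfloor<s\Big\}.
\end{equation}
When all capacities are at least two, the utilitarian price of imposing both requirements is
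\[
\Theta\big(\sigma+\sqrt{\min\{n,m\}}\big)=\Theta(\text{price of cardinality}+\text{price of EF1}),
\]
with absolute constants (Theorem~\ref{thm:joint}). Once the more expensive requirement has been imposed, the other one therefore raises the worst-case loss by only a constant factor. The same holds if $h_1=O(\sqrt{\min\{n,m\}})$, or if every category of capacity one has at least $n/2$ goods. It follows that the price of balanced EF1 allocations is $\Theta(\sqrt n)$ (Corollary~\ref{cor:balanced}). For egalitarian welfare, the joint price is at most $2n-1$ for all capacities (Proposition~\ref{prop:egal}).

We do not determine the utilitarian and Nash prices for arbitrary systems with many categories of capacity one. Section~\ref{sec:discussion} explains the obstacle.

\paragraph{Techniques.}
We develop two tools. The first shows that, for all capacities, each agent can be promised the value of a distinct good (Section~\ref{sec:single}). The second secures the value of many goods (Section~\ref{sec:multiple}). It runs a local search on $n+1$ bundles, each of which holds \emph{exactly} $\lfloor k_j/2\rfloor$ goods of every category $j$ at all times. The extra bundle lets the search proceed one exchange at a time. Since all agents end with the same residual capacities, the allocation can then be completed.

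\subsection{Related Work}

Lam, Li and Sun~\cite{LLS} showed that the utilitarian price of cardinality for one category is $\frac12(1+\sqrt{1+(m-1)/k})$ up to an additive constant, and gave bounds for several categories. They did not require EF1. Without constraints, the price of EF1 is $\Theta(\sqrt n)$, by a lower bound of Bei et al.~\cite{BLMS} and an upper bound of Barman, Bhaskar and Shah~\cite{BBS}. Bei et al.\ also analyzed round-robin allocations, which are both balanced and EF1. Their price is $O(\sqrt n\log(mn))$, and it is exactly $n$ when $m$ is unrestricted. Celine, Dzulfikar and Koswara~\cite{CDK} bounded the egalitarian price of EF1 between $n-1$ and $2n-1$.

Without constraints, maximizing Nash welfare yields EF1~\cite{CKMPSW}. Under cardinality constraints it yields $\frac12$-approximate EF1, as shown by Cookson, Ebadian and Shah~\cite{CES}. Exact EF1 has been combined with Pareto optimality for two agents~\cite{SHS}, and for balanced allocations under restricted utilities~\cite{KM}. Igarashi and Meunier~\cite{IM} obtain Pareto optimality for any number of agents with a relaxation of envy-freeness that weakens as $n$ grows. Cookson and Shah~\cite{CS} extend the existence of EF1 allocations to further matroids. We are not aware of an earlier constant-factor Nash guarantee or $O(\sqrt n)$ utilitarian guarantee for complete, exactly EF1, cardinal allocations with general additive utilities and any number of agents.

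Our proofs use several known ideas. Allocating in rounds along a topological order of the envy graph is due to Biswas and Barman~\cite{BB}, building on Lipton et al.~\cite{LMMS}. The exchange routine in Lemma~\ref{lem:round} is a form of deferred acceptance~\cite{GS}. Growing an interval of a reference allocation until it is envied is the method of~\cite{BBS}, which in turn draws on Arunachaleswaran et al.~\cite{ABKR}. The new ingredients are the reassignment sweep of Lemma~\ref{lem:round} and the search with fixed category counts in Lemma~\ref{lem:search}.

\section{Preliminaries}

Let $[t]=\{1,\dots,t\}$. There are $n\ge2$ agents and a set $M$ of $m$ goods. Agent $i$ has a nonnegative additive utility function $u_i$. Utilities are \emph{normalized} if $u_i(M)=1$ for all $i$. The goods are divided into categories $C_1,\dots,C_h$. Category $C_j$ has $m_j$ goods and a positive integer capacity $k_j$, with $m_j\le nk_j$. It is a \emph{unit category} if $k_j=1$, and $h_1$ counts the unit categories.

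A \emph{partial allocation} $\cX=(X_1,\dots,X_n)$ consists of disjoint bundles. It is an \emph{allocation} if the bundles cover $M$, and it is \emph{cardinal} if $|X_i\cap C_j|\le k_j$ for all $i$ and $j$.

\begin{definition}
Agent $i$, holding $X_i$, \emph{envies} a bundle $B$ if $u_i(B)>u_i(X_i)$. She \emph{accepts} $B$ if $u_i(B\setminus D)\le u_i(X_i)$ for some set $D$ with $|D|\le1$. A partial allocation is \emph{EF1} if every agent accepts every bundle.
\end{definition}

The \emph{utilitarian} welfare of $\cX$ is $\USW(\cX)=\sum_iu_i(X_i)$. Its \emph{Nash} welfare is $\NSW(\cX)=(\prod_iu_i(X_i))^{1/n}$, and its \emph{egalitarian} welfare is $\min_iu_i(X_i)$.

\begin{definition}
Fix $n$ and the pairs $(m_j,k_j)$. For a class of allocations, consider the ratio of the largest utilitarian welfare of any allocation to the largest utilitarian welfare in the class. Its supremum over normalized utilities is denoted by
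\begin{itemize}
\item $\Pcard$, the \emph{price of cardinality}, for the cardinal allocations;
\item $\Pef$, the \emph{price of EF1}, for the EF1 allocations;
\item $\Pjoint$, the \emph{joint price}, for the cardinal EF1 allocations.
\end{itemize}
The \emph{price of EF1 under cardinality constraints}, $\Pcond$, is defined like $\Pjoint$, with the numerator restricted to cardinal allocations.
\end{definition}

Our algorithms first add dummy goods, worthless to everyone, until category $j$ has exactly $nk_j$ goods. Deleting them at the end preserves utilities, cardinality and EF1. The symbols $m$ and $m_j$ always count the original goods. Capacities above $m+1$ can be lowered to $m+1$, so the padded instance has polynomial size.

\section{Single Good per Agent}\label{sec:single}

Suppose that some of the agents have each been \emph{promised} a good, with different agents promised different goods. We write $g_i$ for the good promised to $i$. The promise is \emph{kept} by $\cX$ if $u_i(X_i)\ge u_i(g_i)$. The agent need not receive $g_i$ itself.

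\begin{theorem}\label{thm:promise}
For any capacities and any promises, a cardinal EF1 allocation that keeps all promises can be computed in polynomial time.
\end{theorem}
\begin{proof}
Cut each padded category $C_j$ into $k_j$ sets of $n$ goods. Starting from empty bundles, apply Lemma~\ref{lem:round} below to these sets in turn, each time with the promises that concern the current set. Every bundle receives exactly $k_j$ goods of $C_j$. Utilities never decrease, so a promise that is kept once remains kept.
\end{proof}

We state the lemma for $p$ agents, because we will also need it with $p=n+1$.

\begin{lemma}\label{lem:round}
Let $\cX$ be an EF1 partial allocation among $p$ agents, and let $R$ be a set of $p$ unallocated goods, some of which are promised. In polynomial time, we can add one good of $R$ to each bundle and reassign the bundles so that the result $\cX'$ is EF1, keeps these promises, and satisfies $u_i(X'_i)\ge u_i(X_i)$ for all $i$.
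\end{lemma}
\begin{proof}
Rotate bundles along envy cycles until none is left~\cite{LMMS}. This takes polynomial time, preserves EF1 and lowers no utility. Put $v_i=u_i(X_i)$, and number the agents in a topological order of the envy graph, so that
\begin{equation}\label{eq:order}
u_i(X_c)\le v_i\qquad\text{whenever }c\le i.
\end{equation}
We ignore promises with $u_i(g_i)\le v_i$, as they are already kept.

During the procedure, each agent $i$ holds at most one good of $R$ and has a \emph{level} $\gamma_i$. Initially, an agent with a promise is \emph{marked}, holds $g_i$, and has level $u_i(g_i)-v_i>0$. Every other agent is unmarked, holds nothing, and has level $-1$. A good of $R$ that nobody holds is \emph{loose}. Agent $i$ \emph{wants} $g$ if $u_i(g)>\gamma_i$. We use the following routine.

\begin{quote}
$\textsc{Exchange}(t)$: While some loose good $g$ is wanted by an agent in $[t]$, give $g$ to the lowest-numbered agent $i$ who wants it. She becomes unmarked, her level becomes $u_i(g)$, and the good she held before, if any, becomes loose.
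\end{quote}

Each transfer strictly raises the recipient's level to her value for a good of $R$. So there are at most $p^2$ transfers over all calls.

First run $\textsc{Exchange}(p)$. Afterwards no good is loose, since otherwise some agent would hold nothing and would want it. Every agent now holds one good and has a nonnegative level.

Next we reassign the old bundles, using a collection $\cB$ that is initially empty. For $t=p,p-1,\dots,1$, put $X_t$ into $\cB$, let $B$ be agent $t$'s favorite member of $\cB$, and proceed as follows.
\begin{itemize}
\item[(a)] If $t$ is unmarked, she removes $B$ from $\cB$. Her final bundle is $B$ together with the good she holds.
\item[(b)] If $t$ is marked and $u_t(B)>u_t(g_t)$, she removes $B$ from $\cB$ and makes $g_t$ loose. We run $\textsc{Exchange}(t-1)$, after each transfer of which exactly one good is loose. Her final bundle is $B$ together with the good that is loose when this call ends.
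\item[(c)] If $t$ is marked and $u_t(B)\le u_t(g_t)$, she keeps $g_t$ and \emph{waits}.
\end{itemize}
At the end, $\cB$ has as many members as there are waiting agents. Each waiting agent $t$ takes one of them together with $g_t$. This defines $\cX'$.

Let $y_i$ be the good of $R$ in $X'_i$, and let $\gamma_i$ now denote the final level of $i$. This level does not change from step $i$ onwards. We record three facts.
\begin{enumerate}
\item[(F1)] $u_i(X'_i)\ge v_i+\gamma_i$. In case (a), we have $u_i(B)\ge v_i$ and $u_i(y_i)=\gamma_i$. In cases (b) and (c), we have $v_i+\gamma_i=u_i(g_i)\le u_i(X'_i)$.
\item[(F2)] Agent $i$ values $X'_i$ at least as much as every bundle that is in $\cB$ at step $i$. This is immediate in each of the three cases.
\item[(F3)] If $b$ does not wait and $i<b$, then $u_i(y_b)\le\gamma_i$. Indeed, $i$ did not want $y_b$ when $b$ obtained it, and levels never decrease.
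\end{enumerate}
By (F1), no utility decreases. An agent with a promise has $\gamma_i\ge u_i(g_i)-v_i$, so (F1) also shows that her promise is kept.

It remains to prove EF1. Fix distinct agents $i$ and $b$, and write $X'_b=X_c\cup\{y_b\}$.

\textbf{Case 1:} $b>i$ and $b$ does not wait. As $\cX$ is EF1, we have $u_i(X_c\setminus D)\le v_i$ for some $D$ with $|D|\le1$. By (F3) and (F1), $u_i(X'_b\setminus D)\le v_i+\gamma_i\le u_i(X'_i)$.

\textbf{Case 2:} $b<i$ or $b$ waits. Then $X_c$ is not removed from $\cB$ in steps $p,\dots,i$. If $c\ge i$, it is in $\cB$ at step $i$, and (F2) gives $u_i(X_c)\le u_i(X'_i)$. If $c<i$, the same inequality follows from~\eqref{eq:order}. So removing $y_b$ shows that $i$ accepts $X'_b$.
\end{proof}

With Theorem~\ref{thm:promise} available, two arguments from the unconstrained setting carry over. The first is a standard count; compare~\cite{CDK}.

\begin{lemma}\label{lem:count}
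Let $\cX$ be an EF1 allocation and $S\subseteq M$. If $u_i(g)\le u_i(X_i)$ for all $g\in S$, then $u_i(S)\le(2n-1)\,u_i(X_i)$.
\end{lemma}
\begin{proof}
For $b\ne i$, the set $S\cap X_b$ is worth at most $u_i(X_i)$ to $i$ after deleting at most one of its goods. Hence $u_i(S\cap X_b)\le2u_i(X_i)$. Sum over $b\neq i$ and add $u_i(S\cap X_i)\le u_i(X_i)$.
\end{proof}

The second is the matching argument of~\cite[Lemma~1]{BBS}.

\begin{lemma}\label{lem:half}
For normalized utilities and any capacities, a cardinal EF1 allocation $\cX$ with $\USW(\cX)\ge\frac12$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $G_i$ be the set of agent $i$'s $n$ best goods in the padded instance. The bipartite graph joining each $i$ to $G_i$ has maximum degree $n$, so its edges split into $n$ matchings. A maximum-weight matching of agents to goods therefore has weight at least $\frac1n\sum_iu_i(G_i)$. Promise each agent her matched good and apply Theorem~\ref{thm:promise}. Then $\sum_iu_i(G_i)\le n\,\USW(\cX)$.

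Summing agent $i$'s EF1 inequalities over all bundles gives $1\le n\,u_i(X_i)+u_i(G_i)$. Summing over $i$ gives $n\le2n\,\USW(\cX)$.
\end{proof}

\section{Multiple Goods per Agent}\label{sec:multiple}

We now protect whole sets of goods. Put $\ell_j=\lfloor k_j/2\rfloor$, and note that $\ell_j\ge k_j/3$ whenever $k_j\ge2$.

\begin{definition}
A \emph{target system} is a family of disjoint sets of goods, called \emph{targets}, each with an agent as its \emph{owner}, such that for every $j$,
\begin{itemize}
\item each target contains at most $\ell_j$ goods of $C_j$, and
\item all targets together contain at most $(n-1)\ell_j$ goods of $C_j$.
\end{itemize}
We write $q_i$ for the number of targets owned by $i$, and $S_i$ for their union.
\end{definition}

\begin{theorem}\label{thm:targets}
Given a target system and promises of goods outside the targets, we can compute in polynomial time a cardinal EF1 allocation $\cX$ that keeps the promises, and integers $n_i\ge0$ with $\sum_in_i\le n$, such that
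\[
u_i(S_i)\le(q_i+2n_i)\,u_i(X_i)\qquad\text{for every agent }i.
\]
\end{theorem}

In our applications, $q_i$ is the loss caused by the capacities and $n_i$ is the loss caused by envy. These two terms are added, and this is the reason that the two prices add.

\begin{proof}
The algorithm has three steps.
\begin{itemize}
\item \textbf{Step 1.} The padded category $C_j$ has at least $nk_j-(n-1)\ell_j\ge(n+1)\ell_j$ goods outside the targets. Choose $(n+1)\ell_j$ of them, call them \emph{fillers}, and cut them into $\ell_j$ sets of size $n+1$. Add an auxiliary agent who values nothing. Starting from empty bundles, apply Lemma~\ref{lem:round} to each of these sets, with the promises that concern it. We obtain an EF1 partial allocation among $n+1$ agents. Its bundles $F_0,\dots,F_n$ each contain exactly $\ell_j$ goods of every $C_j$.
\item \textbf{Step 2.} Remove the auxiliary agent and run the search of Lemma~\ref{lem:search} below.
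\item \textbf{Step 3.} Exactly $n(k_j-\ell_j)$ goods of $C_j$ are now unallocated. Cut them into sets of size $n$, and apply Lemma~\ref{lem:round} to each set, with the promises that concern it.
\end{itemize}
The result is an EF1 allocation with exactly $k_j$ goods of $C_j$ in every bundle. No agent's utility ever decreases, so the inequality obtained in Step~2 survives. A promise of a filler is kept in Step~1. Any other promised good is neither a filler nor in a target. It is therefore unallocated after Step~2, and its promise is kept in Step~3.
\end{proof}

\begin{lemma}\label{lem:search}
From the outcome of Step~1, we can compute in polynomial time an EF1 partial allocation $(Y_1,\dots,Y_n)$ of fillers and target goods such that
\begin{itemize}
\item $|Y_i\cap C_j|=\ell_j$ for all $i$ and $j$;
\item no agent has lower utility than after Step~1;
\item $u_i(S_i)\le(q_i+2n_i)\,u_i(Y_i)$ for all $i$, where the integers $n_i\ge0$ sum to at most $n$.
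\end{itemize}
\end{lemma}
\begin{proof}
Fix a linear order on each target and on each set $F_r\cap C_j$. An \emph{interval} is a possibly empty set of consecutive goods of one target. A nonempty interval has the same owner as its target.

For an interval $J$, obtain $F_r[J]$ from $F_r$ by replacing, for every $j$, the first $|J\cap C_j|$ goods of $F_r\cap C_j$ by the goods of $J\cap C_j$. This is possible because $|J\cap C_j|\le\ell_j$. The bundle $F_r[J]$ contains $J$ and has exactly $\ell_j$ goods of each $C_j$. Lengthening or shortening $J$ by one good exchanges one good of $F_r[J]$ for another.

We maintain disjoint intervals $J_0,\dots,J_n$, initially empty, and the resulting disjoint bundles $F_r[J_r]$. Each agent holds one of these bundles, and the remaining one is the \emph{spare}. Initially the agents hold their bundles from Step~1. A \emph{gap} is a maximal nonempty interval that is disjoint from the $n$ held bundles. We use two operations.

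\begin{quote}
\textsc{Settle}: If the spare's interval is nonempty and its owner envies the spare, she swaps her bundle with the spare. After that, while some agent envies the current spare, one such agent swaps her bundle with it.

\textsc{Walk}$(G)$, for a gap $G$: Shorten the spare's interval from one end, one good at a time, until it is empty. Then lengthen it by adding the goods of $G$ in order. Stop as soon as some agent envies the spare, in either stage.
\end{quote}

We run \textsc{Settle} once. Then, as long as some gap $G$ is envied by its owner, we run \textsc{Walk}$(G)$ followed by \textsc{Settle}.

A walk keeps the intervals disjoint, because $G$ avoids the held bundles. It begins with a spare that nobody envies. It ends with an envied spare, at the latest when the spare contains all of $G$. Hence every walk is followed by at least one swap. A swap strictly increases one agent's utility and leaves the others unchanged. Only polynomially many bundles have the form $F_r[J]$, so the search ends in polynomial time.

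We claim that the following statements hold after every call of \textsc{Settle}.
\begin{enumerate}
\item[(I1)] Every agent accepts all $n+1$ bundles.
\item[(I2)] If $J_r$ is nonempty, its owner does not envy $F_r[J_r]$.
\end{enumerate}
Initially, (I1) holds by Step~1 and (I2) is vacuous. Swaps change no bundle and lower no utility, so they preserve each statement for each bundle. A walk changes only the spare. Nobody envied the spare before the last move of the walk, and that move brought in a single good. So every agent accepts the new spare, which gives (I1). If its interval is nonempty, the owner either does not envy it or takes it in the first swap that follows. This gives (I2).

Let $Y_i$ be the bundle held by $i$ when the search ends, and leave the goods of the spare unallocated. By (I1), the result is EF1. The first two properties in the lemma hold by construction.

Let $n_i$ be the number of held bundles whose interval is nonempty and owned by $i$. Then $\sum_in_i\le n$. Removing these $n_i$ intervals from the $q_i$ targets of $i$ leaves at most $q_i+n_i$ gaps. Agent $i$ values each of the intervals at most $u_i(Y_i)$ by (I2), and each of the gaps at most $u_i(Y_i)$ by the stopping rule. These sets partition $S_i$, so $u_i(S_i)\le(q_i+2n_i)\,u_i(Y_i)$.
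\end{proof}

\section{The Price of EF1 under Cardinality Constraints}

In this section the benchmark is a cardinal allocation. Both welfare bounds follow from one guarantee, which does not require normalization.

\begin{theorem}\label{thm:average}
Given a cardinal allocation $\cA$, we can compute in polynomial time a cardinal EF1 allocation $\cX$ and numbers $c_i\ge0$ such that
\[
\sum_ic_i\le11n\qquad\text{and}\qquad u_i(A_i)\le(c_i+h_1)\,u_i(X_i)\quad\text{for every agent }i.
\]
\end{theorem}
\begin{proof}
Each agent $i<n$ owns one target $S_i$. For every $j$, it contains her $\ell_j$ best goods of $A_i\cap C_j$, or all of them if there are fewer. These sets form a target system. Promise each $i<n$ her best good among those of $A_i$ that lie in unit categories, if there is one. Promise agent $n$ her best good of $A_n$, if there is one. The promised goods are distinct and lie outside the targets. Apply Theorem~\ref{thm:targets}.

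Let $i<n$. The goods of $A_i$ in unit categories number at most $h_1$, and each is worth at most $u_i(X_i)$ to her. Her other goods are worth at most $3u_i(S_i)$, because $|A_i\cap C_j|\le k_j\le3\ell_j$ when $k_j\ge2$. We may therefore take $c_i=3(1+2n_i)$. For agent $n$, Lemma~\ref{lem:count} allows $c_n=2n-1$. Finally, $\sum_ic_i\le3(n-1)+6n+2n-1\le11n$.
\end{proof}

\subsection{Nash Social Welfare}

\begin{theorem}\label{thm:nash}
Some cardinal EF1 allocation has Nash welfare within a factor $11+h_1$ of the largest Nash welfare of a cardinal allocation. For every fixed $\varepsilon>0$, the factor $(4+\varepsilon)(11+h_1)$ can be achieved in polynomial time.
\end{theorem}
\begin{proof}
For $\cA$ and $\cX$ as in Theorem~\ref{thm:average}, the AM--GM inequality gives
\[
\NSW(\cA)\le\Big(\prod_i(c_i+h_1)\Big)^{1/n}\NSW(\cX)\le(11+h_1)\,\NSW(\cX).
\]
Taking $\cA$ optimal proves the first claim.

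Garg et al.~\cite{GHLVV} give a polynomial-time $(4+\varepsilon)$-approximation of Nash welfare for monotone submodular utilities with value oracles. Apply it to the functions
\[
\hat u_i(S)=\max\{u_i(T):\ T\subseteq S,\ |T\cap C_j|\le k_j\text{ for all }j\}.
\]
These are weighted matroid rank functions, and so are monotone and submodular. Trim each resulting bundle to a maximizing subset $T$. Give the discarded goods to agents with unused capacity, which is possible since $m_j\le nk_j$. We obtain a cardinal allocation within a factor $4+\varepsilon$ of the best one, and we use it as $\cA$.
\end{proof}

\subsection{Utilitarian Social Welfare}

\begin{theorem}\label{thm:cond}
For all parameters, $\Pcond\le\sqrt{22n}+h_1$, and an allocation with this guarantee can be computed in polynomial time. For every $n\ge4$ and every $k$, there are categories, all of capacity $k$, for which $\Pcond\ge\frac12(\lfloor\sqrt n\rfloor-1)$.
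\end{theorem}

We treat the lower bound first. The construction is a variant of the one in~\cite[Theorem~3.1]{BLMS}, and we also record what it gives for $\Pef$.

\begin{lemma}\label{lem:eflower}
The lower bound of Theorem~\ref{thm:cond} holds. Moreover, $\Pef\ge\frac14\sqrt{\min\{n,m\}}$ for all $n$ and $m$.
\end{lemma}
\begin{proof}
Let $2\le t\le\sqrt n$, and take $t-1$ disjoint blocks of $t$ goods, with union $Z$. Agent $i\le t-1$ spreads her utility evenly over block $i$. The other agents spread theirs evenly over $Z$. Giving block $i$ to agent $i$ yields welfare $t-1$.

The other agents number $n-t+1>t(t-1)=|Z|$, so in any allocation one of them has utility zero. EF1 for this agent forces every bundle to contain at most one good of $Z$. The first $t-1$ agents then obtain at most $1/t$ each, and the others obtain at most $1$ in total. So every EF1 allocation has welfare below $2$.

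For Theorem~\ref{thm:cond}, take $t=\lfloor\sqrt n\rfloor$ and $M=Z$, and let category $j\in[t]$ consist of the $j$th good of every block. The allocation of welfare $t-1$ is then cardinal for any capacities.

For the second claim, take $t=\lfloor\sqrt{\min\{n,m\}}\rfloor$. We have $\Pef\ge\max\{1,(t-1)/2\}\ge(t+1)/4$, also when $t=1$.
\end{proof}

The upper bounds in this section and the next use the following estimate.

\begin{lemma}\label{lem:cs}
Let $a,c_i,v_i\ge0$ and $W\ge\max\{\frac12,\sum_iv_i\}$. If $x_i\le1$ and $x_i\le(a+c_i)v_i$ for all $i$, then
\[
\sum_ix_i\le\Big(a+\sqrt{2\textstyle\sum_ic_i}\Big)W.
\]
\end{lemma}
\begin{proof}
We have $x_i-av_i\le\min\{1,c_iv_i\}\le\sqrt{c_iv_i}$. By the Cauchy--Schwarz inequality, $\sum_ix_i\le aW+\sqrt{W\sum_ic_i}$. Finally, $\sqrt W\le\sqrt2\,W$ because $W\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Only the upper bound remains. A cardinal allocation $\cA$ of largest utilitarian welfare can be computed by one maximum-weight matching per category~\cite{LLS}. Apply Theorem~\ref{thm:average} to obtain $\cX$. Output the better of $\cX$ and the allocation of Lemma~\ref{lem:half}, and let $W$ be its welfare. Lemma~\ref{lem:cs}, with $x_i=u_i(A_i)$, $v_i=u_i(X_i)$ and $a=h_1$, gives $\USW(\cA)\le(h_1+\sqrt{22n})W$.
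\end{proof}

\section{The Joint Price}

We now compare with allocations that need not be cardinal.

\subsection{Utilitarian Social Welfare}

Theorem~\ref{thm:cond} bounds the joint price by the product $\Pcard\cdot(\sqrt{22n}+h_1)$. This is already of order $n$ for a single category with $m=kn$. Applying Theorem~\ref{thm:targets} directly to the unconstrained optimum replaces the product by a sum. Recall $\sigma$ from~\eqref{eq:sigma}.

\begin{theorem}\label{thm:joint}
For all parameters,
\[
\max\Big\{\frac\sigma3,\frac{\sqrt{\min\{n,m\}}}4\Big\}\le\max\{\Pcard,\Pef\}\le\Pjoint\le22\sigma+12\sqrt{\min\{n,m\}}+h_1 .
\]
If every unit category has at least $n/2$ goods, the term $h_1$ can be replaced by $\sigma$. Allocations with these guarantees can be computed in polynomial time. In particular, if all capacities are at least two, then
\[
\max\{\Pcard,\Pef\}\le\Pjoint\le66\,\Pcard+48\,\Pef .
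\]
\end{theorem}
\begin{proof}
The middle inequality holds by definition. Lemmas~\ref{lem:eflower} and~\ref{lem:cardlower} give the lower bound, and Lemma~\ref{lem:jointupper} gives the upper bounds. The last display follows by combining them.
\end{proof}

Two examples illustrate the formula.
\begin{itemize}
\item For a single category, $\sigma\le\sqrt{m/k}+1$ and $h_1\le1$. The joint price is $\Theta(\sqrt{\min\{n,m\}})$ for every feasible $k$, so the capacity does not affect its order.
\item For $h$ categories, each with $nk$ goods and capacity $k\ge1$, we have $\sigma=\Theta(\min\{n,\sqrt{hn}\})$. The joint price is then of the order of the price of cardinality alone.
\end{itemize}

The lower bound uses blocks of equally valued goods, as in~\cite{LLS}.

\begin{lemma}\label{lem:cardlower}
$\Pcard\ge\sigma/3$.
\end{lemma}
\begin{proof}
As $\Pcard\ge1$, we may assume $\sigma\ge3$. Let $s=\sigma-1$. By the minimality of $\sigma$, we have $\sum_j\lfloor m_j/(sk_j)\rfloor\ge s$. So there are $s$ disjoint blocks, each consisting of $sk_j$ goods of a single category $C_j$. Also $s\le n$, because $m_j\le nk_j$.

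Let agent $i<s$ spread her utility evenly over block $i$, and let all other agents spread theirs evenly over block $s$. The optimal welfare is $s$. In a cardinal allocation, each agent $i<s$ obtains at most $1/s$, and the others obtain at most $1$ in total. Hence $\Pcard\ge s/2\ge\sigma/3$.
\end{proof}

\begin{lemma}\label{lem:jointupper}
The upper bounds of Theorem~\ref{thm:joint} hold and can be achieved in polynomial time.
\end{lemma}
\begin{proof}
Let $\cA^*$ give each good to an agent who values it most. For $Z\subseteq M$, write $w(Z)=\sum_iu_i(A_i^*\cap Z)$, so that $w(M)$ is the optimal welfare. We output the best among the allocation of Lemma~\ref{lem:half} and at most two further allocations constructed below. Let $W\ge\frac12$ be its welfare.

We begin with a construction for a given set $Z$. Promise each agent her best good of $A^*_i\cap Z$, if there is one, and apply Theorem~\ref{thm:promise}. The resulting allocation $\cX$ satisfies $u_i(A_i^*\cap Z)\le|A_i^*\cap Z|\,u_i(X_i)$. If $\cX$ is one of our candidates, Lemma~\ref{lem:cs} with $a=0$ gives
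\begin{equation}\label{eq:few}
w(Z)\le\sqrt{2|Z|}\;W .
\end{equation}
When $m<n$, the choice $Z=M$ already proves the lemma. So assume $m\ge n$.

Call agent $i$ \emph{overloaded} if $|A_i^*\cap C_j|\ge\sigma k_j$ for some $j$. We cover $M$ by three sets.

\textbf{Goods of overloaded agents.} Category $j$ can overload at most $\lfloor m_j/(\sigma k_j)\rfloor$ agents. By~\eqref{eq:sigma}, fewer than $\sigma$ agents are overloaded. By normalization, their goods contribute at most $\sigma\le2\sigma W$ to $w(M)$.

\textbf{Goods of unit categories.} Let $Z$ be the set of these goods. Then
\[
|Z|\le\sum_{j:\,k_j=1}\sigma\Big(\Big\lfloor\frac{m_j}{\sigma}\Big\rfloor+1\Big)\le\sigma(\sigma+h_1).
\]
By~\eqref{eq:few}, $w(Z)\le\sqrt{2\sigma(\sigma+h_1)}\,W\le(2\sigma+h_1)W$.

\textbf{All remaining goods.} Let $L$ be the set of these goods. From each set $L\cap C_j$, select the $(n-1)\ell_j$ goods of largest weight $w$, or all of them if there are fewer. Only categories with $k_j\ge2$ meet $L$. For these, $|L\cap C_j|\le nk_j$ and $(n-1)\ell_j\ge nk_j/6$. So the selected goods have weight at least $w(L)/6$.

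Let $S_i$ be the set of selected goods in $A_i^*$. It is empty if $i$ is overloaded. Hence $|S_i\cap C_j|\le\sigma k_j\le3\sigma\ell_j$ for every category that meets $L$, and $S_i$ can be split into at most $3\sigma$ sets, each with at most $\ell_j$ goods of every $C_j$. Let $i$ own these sets. Together they form a target system, and Theorem~\ref{thm:targets} gives an allocation $\cX$ with
\[
u_i(S_i)\le(3\sigma+2n_i)\,u_i(X_i),\qquad\sum_in_i\le n.
\]
By Lemma~\ref{lem:cs}, $\sum_iu_i(S_i)\le(3\sigma+2\sqrt n)W$. Therefore $w(L)\le(18\sigma+12\sqrt n)W$.

Adding the three estimates gives $w(M)\le(22\sigma+12\sqrt n+h_1)W$.

Finally, suppose that every unit category has at least $n/2$ goods. If $\sigma\le n/2$, each unit category contributes at least one to the sum in~\eqref{eq:sigma} at $s=\sigma$, so $h_1<\sigma$. If $\sigma>n/2$, then $w(M)\le n\le2nW\le4\sigma W$. In both cases the bound holds with $\sigma$ in place of $h_1$.
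\end{proof}

An allocation is \emph{balanced} if the sizes of its bundles differ by at most one. The following corollary replaces the bound $O(\min\{n,\sqrt n\log(mn)\})$, which comes from round-robin allocations~\cite{BLMS}, by the optimal order.

\begin{corollary}\label{cor:balanced}
For normalized additive utilities and any number of goods, a balanced EF1 allocation within a factor $O(\sqrt n)$ of the optimal utilitarian welfare can be computed in polynomial time. This order is best possible.
\end{corollary}
\begin{proof}
Write $m=kn+r$ with $0\le r<n$. Form a category of $kn$ goods with capacity $k$ and a category of $r$ goods with capacity one, omitting either if it is empty. Every cardinal allocation is balanced. We have $h_1\le2$ and $\sum_jm_j/k_j<2n$, so $\sigma\le\lceil\sqrt{2n}\,\rceil$. Now apply Theorem~\ref{thm:joint}. The lower bound is Lemma~\ref{lem:eflower} with $m\ge n$.
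\end{proof}

\subsection{Egalitarian Social Welfare}

For egalitarian welfare, unit categories need no separate treatment. The bound $2n-1$, proved for EF1 alone in~\cite{CDK}, remains valid under every system of capacities.

\begin{proposition}\label{prop:egal}
For any capacities and any allocation $\cA$, cardinal or not, we can compute in polynomial time a cardinal EF1 allocation $\cX$ with $u_i(X_i)\ge u_i(A_i)/(2n-1)$ for all $i$. In particular, imposing both requirements reduces the optimal egalitarian welfare by a factor of at most $2n-1$.
\end{proposition}
\begin{proof}
Promise each agent with a nonempty bundle her best good of $A_i$. Apply Theorem~\ref{thm:promise} and then Lemma~\ref{lem:count}.
\end{proof}

The linear order is necessary in the worst case, since the egalitarian price of EF1 alone is at least $n-1$~\cite{CDK}.

\section{Discussion}\label{sec:discussion}

For additive utilities and capacities of at least two, cardinality constraints do not change the worst-case order of the cost of EF1. The loss is a constant factor for Nash welfare and $\Theta(\sqrt n)$ for normalized utilitarian welfare. Against the unconstrained optimum, the two utilitarian prices add, up to constant factors. A decision maker who already requires EF1 can thus tighten such quotas until $\sigma$ reaches about $\sqrt{\min\{n,m\}}$ without changing the order of the worst-case loss.

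The main open question is whether the term $h_1$ can be removed. Our algorithm divides each capacity between the search and the completion, and a capacity of one cannot be divided. From the unit categories it therefore secures only the value of one good per agent. We know of no instance showing that a dependence on $h_1$ is necessary.

Unlike the single-category bound of~\cite{LLS}, our bounds are tight only up to constant factors, which we have not optimized. It would be interesting to find the leading constant of the joint price, already for balanced allocations, and the best constant in Theorem~\ref{thm:nash}.

\end{document}
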